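\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Multitask Representation Learning\\ for Every Group of Tasks at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurer, Pontil and Romera-Paredes bounded the excess risk of multitask representation learning, averaged over $T$ tasks with $n$ examples each. Under the same hypotheses on the function classes, we show that a single set of predictors obeys their bound on all $2^T-1$ groups of tasks simultaneously, each group being compared with its own best representation. The additional cost for a group of size $s$ is of order at most $\sqrt{\ln(eT/s)/n}$. A deterministic variant solves only polynomially many optimization problems. For learning-to-learn we give an improper method whose representation term is smaller than theirs by a factor $\sqrt n$, with high probability and without task diversity, and which adapts to any unknown component of the environment. For subspace learning we remove a factor $\sqrt K$ from their bound, where $K$ is the number of features, and prove that the resulting rate is minimax optimal for every group size $s\ge K$.
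\end{abstract}

\section{Introduction}

Multitask representation learning (MTRL) fits one feature map to a collection of tasks, along with a simple predictor for each task. The tasks thereby share the cost of finding good features. This helps on the training tasks themselves, the setting of multitask learning (MTL), and on future tasks of the same origin, the setting of learning-to-learn (LTL). Maurer, Pontil and Romera-Paredes (2016), henceforth MPR, proved general dimension-free bounds in both settings.

Their bounds compare the average risk over all tasks with that of the best single representation. This comparison says little if the features are shared by only a tenth of the tasks, or if there are several families of tasks with different features. It also allows losses on some tasks to be offset by gains on others. A group of related tasks may thus do much worse in the joint problem than it would have done alone.

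In this paper we show that this can be avoided for all groups at once. The learner is not told which tasks are related, yet every group receives essentially the guarantee it would have obtained by running MTRL by itself.

\subsection{Previous Work}

The statistical theory of the subject begins with Baxter (2000). MPR replaced covering numbers by Gaussian averages, using the chain rule of Maurer (2016). Tripuraneni et al.\ (2020) gave another chain rule. They and Du et al.\ (2021) obtained transfer bounds in which the cost of the representation decays with $nT$, for well-specified and diverse tasks. Watkins et al.\ (2023) proved optimistic rates for smooth losses, and Aliakbarpour et al.\ (2024) treated distribution-free classification. In all these works one representation serves every task.

Outlier tasks have been studied in parametric models by Duan and Wang (2023), who also consider clusters, and for linear representations by Tian et al.\ (2023). Limits on adapting to unknown relatedness were proved by Hanneke and Kpotufe (2022) and Hanneke and Xu (2026).

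Simultaneous guarantees on overlapping subpopulations are the aim of multi-group learning (Rothblum and Yona, 2021). The work closest to ours in method is that of Tosh and Hsu (2022), who reduce this problem to prediction with sleeping experts. Experts indexed by subsets of tasks were used in online learning by Koolen et al.\ (2012).

\subsection{Our Contributions}

Our first contribution strengthens Theorem 1 of MPR from the full set of tasks to all its subsets simultaneously (Theorem \ref{thm:mtl}). This controls the whole distribution of the excess risks over the tasks, and it covers unknown clusters and any proportion of unrelated tasks. A slightly weaker bound is attained deterministically by solving $O(T^2\sqrt n)$ trimmed MTRL problems (Theorem \ref{thm:poly}).

Our second contribution is the corresponding result for LTL (Theorem \ref{thm:ltl}). It applies to any component of the environment. For the whole environment it reduces the representation term in Theorem 2 of MPR by a factor $\sqrt n$, and the confidence term from $\sqrt{\ln(1/\delta)/T}$ to $\ln(1/\delta)/T$. In exchange, the method keeps the training data and the bound has a term of order $1/\sqrt n$.

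Finally, for subspace learning we find the minimax rate, including the price of not knowing the group (Theorems \ref{thm:sub} and \ref{thm:lower}).

\subsection{Organization}

Section \ref{sec:main} describes the methods and states the general bounds. Section \ref{sec:sub} treats subspace learning and contains the lower bound. The general bounds are proved in Section \ref{sec:proofs}, and Section \ref{sec:end} lists open questions.

\section{Multitask Representation Learning for All Groups}\label{sec:main}

We work in the setting of MPR. A task is a probability measure $\mu$ on $\mathcal X\times\R$. The loss $\ell:\R\times\R\to[0,1]$ is $1$-Lipschitz in its first argument. Predictors have the form $f\circ h$, with a representation $h:\mathcal X\to\R^K$ from a class $\cH$ and a function $f:\R^K\to\R$ from a class $\cF$ of $L$-Lipschitz functions. We assume $0\in\cH$ and $f(0)=0$ for all $f\in\cF$. Put
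\[
R_\mu(g)=\E_{(X,Y)\sim\mu}\,\ell(g(X),Y),\qquad R^*_\mu(h)=\min_{f\in\cF}R_\mu(f\circ h).
\]
A randomized predictor is a distribution $\nu$ on predictors, with risk $R_\mu(\nu)=\E_{g\sim\nu}R_\mu(g)$. Like MPR, we take minima to be attained and suprema to be measurable. The letter $c$ denotes universal constants, which may differ between occurrences.

For tasks $\mu_1,\dots,\mu_T$ we observe independent samples $\bZ_t=(X_{ti},Y_{ti})_{i\le n}\sim\mu_t^n$, where $n\ge3$. We abbreviate $R_t=R_{\mu_t}$ and $R_t^*=R^*_{\mu_t}$. A \emph{group} is a nonempty set $S\subseteq[T]=\{1,\dots,T\}$. Its size is written $s$ and its inputs $\bX_S$. The complexity measures are those of MPR, restricted to the group:
\begin{gather*}
G(\cH(\bX_S))=\E_\gamma\sup_{h\in\cH}\sum_{t\in S}\sum_{i,k}\gamma_{kti}h_k(X_{ti}),\qquad
\|h(\bX_S)\|^2=\sum_{t\in S}\sum_i\|h(X_{ti})\|^2,\\
Q=\sup_{y\ne y'\in\R^{Kn}}\frac1{\|y-y'\|}\,\E\sup_{f\in\cF}\sum_{i=1}^n\gamma_i\big(f(y_i)-f(y_i')\big),
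\end{gather*}
with independent standard normal variables $\gamma$.

The method uses three disjoint blocks of $m=\lfloor n/3\rfloor\ge n/5$ examples from each task. Let $\hat R_t$ be the empirical risk on the first block. Let $g_t(h)$ minimize $\hat R_t$ over $\cF\circ h$, and let $\hat R^*_t(h)$ be the minimum. To each group assign
\[
\pi_S=\frac12\binom Ts^{-2},\qquad b_S=\ln\frac1{\pi_S},\qquad \lambda_S=\min\Big\{\frac12,\sqrt{\frac{b_S}{ms}}\Big\}.
\]
Note that $\sum_S\pi_S=\frac12\sum_{s=1}^T\binom Ts^{-1}\le\frac12\big(1+\frac{T-1}T\big)<1$.

\begin{description}
\item[Step 1 (candidates).] For each group let $\hat h_S$ minimize $\sum_{t\in S}\hat R^*_t(h)$, and put $g_t^S=g_t(\hat h_S)$ for $t\in S$. This is MTRL on the group. All ties are broken by rules which ignore the numbering of the tasks.

\item[Step 2 (aggregation).] Fix an order of the tasks and visit the examples of the second blocks, task by task. Start from weights $w_S=\pi_S$. At an example $(x,y)$ of task $t$ compute, for all $S\ni t$,
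\[
p(S)=\frac{\lambda_Sw_S}{\sum_{S'\ni t}\lambda_{S'}w_{S'}},\qquad
r_S=\sum_{S'\ni t}p(S')\,\ell\big(g_t^{S'}(x),y\big)-\ell\big(g_t^S(x),y\big),
\]
and then multiply $w_S$ by $1+\lambda_Sr_S$. Regard $p$ as a distribution on the predictors $g_t^S$. Let $\nu_t$ be its average over the $m$ examples of task $t$ and over all $T!$ orders.

\item[Step 3 (selection).] Independently for each $t$, draw $g_1,g_2,\dots$ iid from $\nu_t$. Let $\hat g_t$ be the $g_k$ which minimizes the empirical risk on the third block of task $t$ plus the penalty $q_k=\sqrt{\ln(2k^2)/(2m)}$.
\end{description}

Only finitely many draws matter in Step 3, because $q_k\to\infty$. The method has no tuning parameters, and each $\hat g_t$ is of the form $f\circ h$ with $f\in\cF$ and $h\in\cH$.

\subsection{Bounding the Excess Risk of Every Group (MTL)}

For predictors $g=(g_1,\dots,g_T)$, possibly randomized, define the risk of a group and its optimal value by
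\[
\cE_S(g)=\frac1s\sum_{t\in S}R_t(g_t),\qquad \cE_S^*=\min_{h\in\cH}\frac1s\sum_{t\in S}R^*_t(h).
\]
The minimizing representation depends on $S$.

\begin{theorem}\label{thm:mtl}
Let $\mu_1,\dots,\mu_T$ be arbitrary tasks and $\delta\in(0,1)$.

(i) With probability at least $1-\delta$, simultaneously for all groups $S$,
\[
\cE_S(\nu)-\cE_S^*\le c\left(\frac{L\,G(\cH(\bX_S))}{ns}+\frac{Q\sup_{h\in\cH}\|h(\bX_S)\|}{n\sqrt s}+\sqrt{\frac{\ln\binom Ts+\ln(2/\delta)}{ns}}\right).
\]

(ii) The same holds for $\cE_S(\hat g)-\cE_S^*$, with $s\ln(eT/s)$ in place of $\ln\binom Ts$. Here the probability includes the draws in Step 3.
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item For $S=[T]$, part (i) is the bound of Theorem 1 of MPR, up to constants. The new content is that the same predictors satisfy the bound for all other groups.

\item The tasks outside $S$ enter only through their number. If a fraction $\alpha$ of the tasks share a representation, the presence of the others costs them $O(\sqrt{\ln(e/\alpha)/n})$. With $S=\{t\}$, every task retains its single-task bound, up to a constant factor and $O(\sqrt{\ln(2T/\delta)/n})$.

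\item Suppose, as is typical, that $G(\cH(\bX_S))\le a\sqrt{ns}$ for all $S$ and that $\|h(x)\|\le\rho$ throughout. Take any $h\in\cH$, and apply (ii) to the $s$ tasks with the largest differences $R_t(\hat g_t)-R_t^*(h)$. It follows that the $s$-th largest difference is at most
\[
c\left(\frac{La+\sqrt{\ln(2/\delta)}}{\sqrt{ns}}+\frac{Q\rho+\sqrt{\ln(eT/s)}}{\sqrt n}\right),
\]
for all $s$ and $h$ at once. No bound on the overall average implies this, because the differences have both signs.

\item Under the same conditions take any partition of $[T]$ into $J$ groups. Summing (ii) and using Jensen's inequality shows that the overall average risk exceeds that of the best $J$ representations by at most
\[
c\left(\big(La+\sqrt{\ln(2/\delta)}\big)\sqrt{\frac J{nT}}+\frac{Q\rho+\sqrt{\ln(eJ)}}{\sqrt n}\right).
\]
Neither $J$ nor the partition is given to the method.

\item The term $\sqrt{\ln(T/s)/n}$ is unavoidable, and no method which outputs a single representation can satisfy the theorem. Both facts are shown in Section \ref{sec:lower}.
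\end{enumerate}

\subsection{Bounding the Excess Risk in Any Component of an Environment (LTL)}

Now let the tasks be drawn independently from an environment $\eta$, that is, a distribution on tasks. A \emph{component of weight} $\alpha\in(0,1]$ is an environment $\eta'$ such that $\eta=\alpha\eta'+(1-\alpha)\eta''$ for some environment $\eta''$. We realize each training task by first tossing a coin to choose between $\eta'$ and $\eta''$. The learner knows neither the decomposition nor the coins.

Given an $n$-sample $\bZ$ from a new task, choose $k$ uniformly from $I=\{\lfloor T/2\rfloor+1,\dots,T\}$. Run Steps 1--3 on $\bZ_1,\dots,\bZ_{k-1},\bZ$ and return the predictor $\hat g_{\bZ}$ of the last task. The risk in the component and its optimal value are
\[
\cE_{\eta'}=\E_{\mu\sim\eta'}\E_{\bZ\sim\mu^n}\E\,R_\mu(\hat g_{\bZ}),\qquad
\cE^*_{\eta'}=\min_{h\in\cH}\E_{\mu\sim\eta'}R^*_\mu(h).
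\]
The innermost expectation is over $k$ and the draws in Step 3, so $\cE_{\eta'}$ is a function of the training data.

\begin{theorem}\label{thm:ltl}
Fix a component $\eta'$ of weight $\alpha$ and $\delta\in(0,1)$. Let $S$ be the set of training tasks drawn from $\eta'$. With probability at least $1-\delta$,
\[
\cE_{\eta'}-\cE^*_{\eta'}\le c\left(\frac{L\,G(\cH(\bX_S))}{n\alpha T}+\frac{Q\sup_{h\in\cH}\|h(\bX_S)\|}{n\sqrt{\alpha T}}+\sqrt{\frac{\ln(e/\alpha)}n}+\frac{\ln(2/\delta)}{\alpha T}\right),
\]
where the first two terms are zero if $S$ is empty. For each fixed $h\in\cH$, the same statement holds with
$\E_{\mu\sim\eta'}\E_{\bZ\sim\mu^n}\E\,\big(R_\mu(\hat g_{\bZ})-R^*_\mu(h)\big)_+$ on the left.
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item For $\alpha=1$ the benchmark is that of Theorem 2 of MPR. Their first term is $LG(\cH(\bX_{[T]}))/(T\sqrt n)$, typically of order $1/\sqrt T$. Ours is typically of order $1/\sqrt{nT}$. MPR explain why $1/\sqrt T$ is natural when a single representation is retained. Our method avoids this restriction by choosing the representation after seeing the new sample.

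\item The two bounds are not ordered in every case. Ours has a term $1/\sqrt n$, which is of the order of their second term unless the features are very small. It also uses $Q$ where they use a quantity $Q'\le Q$. The two agree for linear $\cF$.

\item The theorem covers a change of environment. Any $\eta'$ with $d\eta'/d\eta\le1/\alpha$ is a component of weight $\alpha$.

\item The proof uses the simultaneity in Theorem \ref{thm:mtl} even when $\alpha=1$. It applies that theorem to the data-dependent group of tasks on which the method is worse than $h$.
\end{enumerate}

\subsection{Reducing the Number of Optimization Problems}

Step 1 solves exponentially many problems. They can be replaced by polynomially many instances of the \emph{trimmed} problem
\begin{equation}\label{eq:trim}
\min\Big\{\sum_{t\in S}\big(\hat R^*_t(h)-a_t\big):\ h\in\cH,\ |S|=s\Big\},
\end{equation}
in which the size $s$ and the offsets $a_t\in\R$ are given. For fixed $h$ the best $S$ is found by sorting, so the only search is over $\cH$.

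\begin{theorem}\label{thm:poly}
For every $\delta\in(0,1)$ there is a deterministic method which solves at most $3T^2\sqrt n$ problems \eqref{eq:trim} and returns $g_1,\dots,g_T\in\cF\circ\cH$ such that, with probability at least $1-\delta$, for all groups $S$,
\[
\cE_S(g)-\cE_S^*\le c\max_{|S'|=s}\left(\frac{L\,G(\cH(\bX_{S'}))}{ns}+\frac{Q\sup_{h\in\cH}\|h(\bX_{S'})\|}{n\sqrt s}\right)+c\sqrt{\frac{\ln(2nT/\delta)}n}.
\]
\end{theorem}

The method is described in Section \ref{sec:polyproof}. Relative to Theorem \ref{thm:mtl}, the logarithm is larger and the complexity is that of the worst group of the same size.

\subsection{Comparison to Previous Bounds}

Our proofs use the classes only through the Rademacher average
\[
\mathcal R(S)=\E_\epsilon\sup_{h\in\cH,\ f_t\in\cF}\ \sum_{t\in S}\sum_{i=1}^n\epsilon_{ti}f_t(h(X_{ti})),
\]
where the $\epsilon_{ti}$ are independent uniform signs. Write $\Gamma(S)$ for either $\mathcal R(S)$ or its expectation over the samples with the tasks fixed. Both choices are admissible everywhere below. Any estimate of $\Gamma$ can be substituted for that of MPR, including the chain rule of Tripuraneni et al.\ (2020). Their bound for the training tasks therefore extends to all groups as well.

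Step 2 follows the reduction of Tosh and Hsu (2022) and uses the update of Gaillard et al.\ (2014); see also Blum and Mansour (2007). The bound of Tosh and Hsu is for finite classes and randomized predictors, and it charges every group the logarithm of the number of groups. Here that would give $\sqrt{T/(ns)}$, which is vacuous for $s<T/n$. We use MTRL solutions as experts and a prior depending on the group size, and Step 3 returns to $\cF\circ\cH$. Their deterministic algorithm, which like Theorem \ref{thm:poly} repeatedly searches for a badly served group, has a cube-root rate.

The transfer bound of Tripuraneni et al.\ (2020) assumes realizability and a common input distribution, and it is divided by a diversity parameter. Theorem \ref{thm:ltl} needs none of these, but concerns a random new task where theirs concerns a fixed one. Reducing improper LTL to MTL is due to Aliakbarpour et al.\ (2024), in binary classification. To reach high probability we adapt the argument of Aden-Ali et al.\ (2023), which was designed for realizable problems. It requires nonnegative excess losses, and Theorem \ref{thm:mtl} lets us work with positive parts in the agnostic case.

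There is no conflict with the impossibility results for adaptation cited above. For $s\le T/2$ our bound never falls below order $1/\sqrt n$, the accuracy with which a task can test a candidate on its own data.

\section{Multi-task Subspace Learning}\label{sec:sub}

Let $\mathcal X$ be a bounded subset of a separable Hilbert space $H$. Let $\cH$ consist of the linear maps $D:H\to\R^K$ with Hilbert--Schmidt norm at most $\sqrt K$, and let $\cF$ consist of the linear functionals of norm at most $B$. All results of this section also hold for the subclass of maps with orthonormal rows.

For a group $S$, let $C_S$ be either the empirical covariance $(ns)^{-1}\sum_{t\in S}\sum_iX_{ti}\otimes X_{ti}$ or its expectation, in accordance with the choice of $\Gamma$. The trace and spectral norms are written $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

Estimating $G(\cH(\bX_S))$ as in MPR gives a first term proportional to $K$. A direct estimate does better. Its first step is the Gaussian proof of the little Grothendieck inequality (see Pisier, 2012).

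\begin{lemma}\label{lem:sub}
For every group $S$,
\[
\frac{\Gamma(S)}{ns}\le B\sqrt{\frac{\pi K}2}\left(2\sqrt{\frac{\|C_S\|_1}{ns}}+\sqrt{\frac{\|C_S\|_\infty}n}\right).
\]
\end{lemma}

\begin{proof}
Let $z_t=\sum_i\epsilon_{ti}X_{ti}$. Let $\E$ average over the signs, and also over the samples if $\Gamma$ is the expected average. In both cases the $z_t$ are independent, $\sum_{t\in S}\E\,z_t\otimes z_t=nsC_S$, and $\Gamma(S)=B\,\E\sup_D\sum_{t\in S}\|Dz_t\|$.

For a standard normal $\gamma\in\R^K$ we have $\|Dz\|=\sqrt{\pi/2}\,\E_\gamma|\langle D^*\gamma,z\rangle|$ and $\E_\gamma\|D^*\gamma\|\le\sqrt K$. Hence
\[
\sup_D\sum_{t\in S}\|Dz_t\|\le\sqrt{\frac{\pi K}2}\sup_{\|v\|\le1}\sum_{t\in S}|\langle v,z_t\rangle|.
\]
Symmetrization with new signs $\sigma_t$, followed by the contraction principle, gives
\[
\E\sup_{\|v\|\le1}\sum_{t\in S}|\langle v,z_t\rangle|
\le\sup_{\|v\|\le1}\sum_{t\in S}\E|\langle v,z_t\rangle|+2\,\E\Big\|\sum_{t\in S}\sigma_tz_t\Big\|.
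\]
By Cauchy--Schwarz the two terms are at most $s\sqrt{n\|C_S\|_\infty}$ and $2\sqrt{ns\|C_S\|_1}$.
\end{proof}

\begin{theorem}[subspace MTL and LTL]\label{thm:sub}
(i) In Theorems \ref{thm:mtl}--\ref{thm:poly}, the two terms containing $L$ and $Q$ can be replaced by
\[
B\sqrt{\frac{K\|C_S\|_1}{ns}}+B\sqrt{\frac{K\|C_S\|_\infty}n},
\]
with $s$ read as $\alpha T$ in Theorem \ref{thm:ltl} and $S$ read as $S'$ in Theorem \ref{thm:poly}.

(ii) With probability at least $1-\delta$, ordinary MTRL on all the data has excess task-averaged risk at most
\[
B\sqrt{\frac{8\pi K\|C_{[T]}\|_1}{nT}}+B\sqrt{\frac{2\pi K\|C_{[T]}\|_\infty}n}+\sqrt{\frac{8\ln(8/\delta)}{nT}}.
\]
\end{theorem}

\begin{proof}
For (i), use Lemma \ref{lem:sub} instead of Theorem \ref{thm:chain} in Section \ref{sec:proofs}. For (ii), combine Lemma \ref{lem:sub} with Theorem \ref{thm:unif} for $m=n$ and with Hoeffding's inequality for the optimal predictors, each at level $\delta/2$.
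\end{proof}

In the first term of (ii), Theorem 4 of MPR has $K$ where we have $\sqrt K$, and the bound of Maurer and Pontil (2013) has $\sqrt{K\ln(nT)}$. MPR noted that neither of those dominates the other. Part (ii) improves the order of both for linear dictionaries. It does not cover their nonlinear dictionaries.

\subsection{Learning to Learn Half-spaces}

Take the truncated hinge loss $\ell(a,y)=\min\{1,(1-ay)_+\}$ with labels $\pm1$. Suppose that in a component of weight $\alpha$ the inputs are uniform on the unit sphere of $\R^d$, and the labels are given by half-spaces whose unit normals $u$ lie in one $K$-dimensional subspace. The other tasks are arbitrary.

The expected covariance has $\|C_S\|_1=1$ and $\|C_S\|_\infty=1/d$, and $\cE^*_{\eta'}\le\Pr\{|\langle u,X\rangle|<1/B\}\le c\sqrt d/B$. For the best choice of $B$, Theorem \ref{thm:sub} bounds the classification error on new tasks from the component by
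\[
c\left(\Big(\frac{Kd}{n\alpha T}+\frac Kn\Big)^{1/4}+\sqrt{\frac{\ln(e/\alpha)}n}+\frac{\ln(2/\delta)}{\alpha T}\right).
\]
MPR treat $\alpha=1$, and their leading term is of order $(K^2d/T+K/n)^{1/4}$. Their condition $T\gg K^2d$ thus becomes $T\gg Kd/n+\ln(2/\delta)$.

\subsection{A Matching Lower Bound}\label{sec:lower}

Keep the truncated hinge loss, let the inputs be uniform on the standard basis $e_1,\dots,e_d$ of $\R^d$, and set $B=\sqrt d$. By Theorem \ref{thm:sub}(i), integrated over $\delta$, the expected excess risk of $\hat g$ on any group of size $s$ is at most a constant times
\begin{equation}\label{eq:rate}
\min\left\{1,\ \sqrt{\frac{Kd}{ns}}+\sqrt{\frac Kn}+\sqrt{\frac{\ln(T/s)}n}\right\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $K\le s\le T$ and $d\ge\max\{K,\log_2(T/s)\}$. For every method, even one which is randomized, improper and told $s$, there are tasks as above and a group $S$ of size $s$ whose expected excess risk is at least a positive universal constant times \eqref{eq:rate}.
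\end{theorem}

\begin{proof}
We use Assouad's method. For $\theta_t\in\{-1,1\}^d$ and $\beta\le1/2$, let task $t$ give $e_x$ the label $\theta_{tx}$ with probability $(1+\beta)/2$. The Bayes risk is $(1-\beta)/2$. It equals $\cE_S^*$ whenever the $\theta_t$, $t\in S$, span at most $K$ dimensions. A predictor $g_t$ exceeds the Bayes risk by at least
\[
\xi_t=\frac\beta d\,\big|\{x:\theta_{tx}g_t(e_x)\le0\}\big|\in[0,\beta].
\]

Partition the pairs $(t,x)$ into cells of size at most $M$, and let $\theta$ take an independent uniform sign on each cell. Flipping one sign changes the law of the data by a relative entropy of at most
\[
\frac{nM}d\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3nM\beta^2}d.
\]
Set $\beta=\min\{1/2,\sqrt{d/(6nM)}\}$. By Pinsker's inequality the total variation distance is at most $1/2$. Each sign is therefore missed with probability at least $1/4$, and $\E\xi_t\ge\beta/4$ for all $t$. We apply this in three ways.

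\emph{First term.} Split $S=[s]$ into $K$ parts $A$ of size at most $M=2s/K$. Use the cells $A\times\{x\}$, and singletons outside $S$. There are at most $K$ distinct vectors $\theta_t$ in $S$. Some choice of signs thus gives expected excess risk at least $\beta/4$, where $\beta=\min\{1/2,\sqrt{Kd/(12ns)}\}$.

\emph{Second term.} Split $[d]$ into $K$ parts $A$ of size at most $M=2d/K$, and use the cells $\{t\}\times A$. All $\theta_t$ lie in one $K$-dimensional subspace. We again get $\beta/4$, now with $\beta=\min\{1/2,\sqrt{K/(12n)}\}$.

\emph{Third term.} We may assume $T\ge16s$, since otherwise this term is at most twice the second. Let $J=\lfloor\log_2(T/(8s))\rfloor$, so that $\frac15\log_2(T/s)\le J\le d$. Repeat the second construction with $J$ parts, and fix signs for which $\sum_t\E\xi_t\ge\beta T/4$.

There are at most $2^J$ distinct tasks. Cut each class of identical tasks into groups of size $s$. Fewer than $s2^J\le T/8$ tasks are left over, and they contribute at most $\beta T/8$ to the sum. One of the at most $T/s$ groups therefore has $\sum_{t\in S}\E\xi_t\ge\beta s/8$. Its vectors $\theta_t$ coincide, so its expected excess risk is at least $\beta/8$, where $\beta=\min\{1/2,\sqrt{J/(12n)}\}$.

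The largest of the three bounds has the order of \eqref{eq:rate}.
\end{proof}

The same tasks show that a single representation cannot suffice. Take $d=2$, $K=1$ and $\beta=1/2$, with $\theta_t=(1,1)$ for half of the tasks and $\theta_t=(1,-1)$ for the others. Whatever the sign of $h(e_1)h(e_2)$, on one of the halves every predictor in $\cF\circ h$ misses a sign. That half has excess risk at least $1/4$, however large $n$ and $T$ are.

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Tools}

By Jensen's inequality a Rademacher average does not decrease when coordinates are added. In particular $\Gamma(S')\le\Gamma(S)$ for $S'\subseteq S$. Combined with the contraction principle (Ledoux and Talagrand, 1991), this puts the standard Rademacher bound for independent variables (Bartlett and Mendelson, 2002) into the following form.

\begin{theorem}\label{thm:unif}
Let $\hat R_t$ be computed from any $m\le n$ examples in fixed positions, and fix a group $S$. With probability at least $1-\delta$,
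\[
\Delta(S):=\sup_{h\in\cH,\ f_t\in\cF}\Big|\sum_{t\in S}(R_t-\hat R_t)(f_t\circ h)\Big|\le\frac{2\Gamma(S)}m+3\sqrt{\frac{s\ln(4/\delta)}{2m}}.
\]
\end{theorem}

The next bound is derived from the chain rule of Maurer (2016) in the proof of Theorem 13 of MPR. It is proved there for the Gaussian average, which dominates the Rademacher average up to a factor $\sqrt{\pi/2}$.

\begin{theorem}\label{thm:chain}
For every group $S$ and all inputs,
\[
\mathcal R(S)\le c\,L\,G(\cH(\bX_S))+c\,Q\sqrt s\,\sup_{h\in\cH}\|h(\bX_S)\|.
\]
\end{theorem}

We also need two standard martingale inequalities.

\begin{lemma}\label{lem:mart}
Let $(D_k)$ be a finite adapted sequence with values in $[0,1]$, and let $M_k$ be the conditional mean of $D_k$ given the past. Each of the following has probability at least $1-\delta$:
\[
\sum M_k\le2\sum D_k+2\ln(1/\delta),\qquad \sum D_k\le2\sum M_k+\ln(1/\delta).
\]
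\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum(M_k/2-D_k)$ and $\exp\sum(D_k-2M_k)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\subsection{Proof of the Excess Risk Bound for All Groups}

We first analyze Steps 1 and 2.

\begin{theorem}\label{thm:agg}
With probability at least $1-\delta$, for all groups $S$,
\[
s\big(\cE_S(\nu)-\cE_S^*\big)\le\frac{20\,\Gamma(S)}n+c\sqrt{\frac{s\big(\ln\binom Ts+\ln(2/\delta)\big)}n}.
\]
\end{theorem}

\begin{proof}
Condition on the first blocks and fix an order $\sigma$ of the tasks. At every example $\sum_{S\ni t}\lambda_Sw_Sr_S=0$, so the total weight is constant. The weights stay positive because $|\lambda_Sr_S|\le1/2$. Hence $w_S\le1$ at all times.

Fix $S$, and let sums run over the $N=ms$ examples of its tasks. We have shown that $\sum\ln(1+\lambda_Sr_S)\le b_S$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\sum r_S\le\lambda_SN+b_S/\lambda_S$. If $\lambda_S<1/2$, this reads
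\begin{equation}\label{eq:regret}
\sum r_S\le2\sqrt{Nb_S}.
\end{equation}
If $\lambda_S=1/2$, then $b_S\ge N/4$ and \eqref{eq:regret} follows from $r_S\le1$.

The distribution $p$ depends only on earlier examples. At an example of task $t$, the conditional mean of $r_S$ is therefore $R_t(p)-R_t(g_t^S)$. Let $A_\sigma$ be the sum of these $N$ conditional means. Since $|r_S|\le1$, Hoeffding's lemma and \eqref{eq:regret} give
\[
\E\exp\Big(u\big(A_\sigma-2\sqrt{Nb_S}\big)\Big)\le\E\exp\Big(u\big(A_\sigma-\textstyle\sum r_S\big)\Big)\le e^{u^2N/2}\qquad(u>0).
\]
By Jensen's inequality the same bound holds for the average of $A_\sigma$ over $\sigma$. This average equals $m\sum_{t\in S}(R_t(\nu_t)-R_t(g_t^S))$. Thus, except with probability $\delta\pi_S/2$,
\begin{equation}\label{eq:batch}
\sum_{t\in S}\big(R_t(\nu_t)-R_t(g_t^S)\big)\le2\sqrt{\frac{sb_S}m}+\sqrt{\frac{2s\,(b_S+\ln(2/\delta))}m}.
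\end{equation}

The $g_t^S$ minimize the empirical risk of the group, so $\sum_{t\in S}R_t(g_t^S)-s\cE_S^*\le2\Delta(S)$. Bound $\Delta(S)$ by Theorem \ref{thm:unif} at level $\delta\pi_S/2$, add \eqref{eq:batch}, and take a union bound over $S$. The claim follows from $m\ge n/5$ and $b_S=\ln2+2\ln\binom Ts$.
\end{proof}

A draw from $\nu_t$ may have only a small chance of being nearly as good as the mean. Selecting from a fixed number of draws could then cost a factor $\sqrt{\ln n}$. The next lemma avoids this. If good draws are rare, some of them are far below the mean, and this gain pays for the search.

\begin{lemma}\label{lem:sel}
Condition on the first two blocks. For every $t$ and $u>0$, with probability at least $1-3e^{-u}$,
\[
R_t(\hat g_t)\le R_t(\nu_t)+\frac{4+4\sqrt u}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, except with probability $\sum_ke^{-u}/k^2\le2e^{-u}$, the empirical and true risks of every $g_k$ differ by at most $q_k+\sqrt{u/(2m)}$. In that case
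\begin{equation}\label{eq:srm}
R_t(\hat g_t)\le R_t(g_k)+2q_k+\sqrt{2u/m}\qquad\text{for all }k.
\end{equation}
For $g\sim\nu_t$ let $W=1+\sqrt m\,(R_t(\nu_t)-R_t(g))$. Then $1=\E W\le\sum_{j\ge0}\Pr\{W\ge j\}$. So there is an integer $j\ge0$ with $\Pr\{W\ge j\}\ge2^{-j-1}$.

Except with probability $e^{-u}$, some $k\le\lceil2^{j+1}u\rceil\le2^{j+1}e^u$ therefore has $R_t(g_k)\le R_t(\nu_t)+(1-j)/\sqrt m$. For this $k$,
\[
2q_k\sqrt m\le\sqrt{(6+4j)\ln2+4u}\le3+j+2\sqrt u.
\]
Substitute in \eqref{eq:srm}. The terms in $j$ cancel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mtl}]
Part (i) follows from Theorems \ref{thm:agg} and \ref{thm:chain}. For (ii) condition on the first two blocks and put
\[
U_t=\Big(\tfrac14\sqrt m\,\big(R_t(\hat g_t)-R_t(\nu_t)\big)-1\Big)_+^2.
\]
These variables are independent. Lemma \ref{lem:sel} gives $\Pr\{U_t>u\}\le3e^{-u}$, whence $\E e^{U_t/2}\le4$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
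\[
\sum_{t\in S}U_t\le2\big(s\ln4+b_S+\ln(2/\delta)\big)\qquad\text{for all }S.
\]
Cauchy--Schwarz and $\ln\binom Ts\le s\ln(eT/s)$ now give
\[
\cE_S(\hat g)-\cE_S(\nu)\le\frac4{\sqrt m}\left(1+\Big(\frac1s\sum_{t\in S}U_t\Big)^{1/2}\right)\le c\sqrt{\frac{s\ln(eT/s)+\ln(2/\delta)}{ns}}.
\]
Add part (i) at level $\delta/2$.
\end{proof}

\subsection{Proof of the Excess Risk Bound for Learning-to-learn}

\begin{proof}[Proof of Theorem \ref{thm:ltl}]
It suffices to prove the statement about positive parts, since we may take $h$ optimal for $\eta'$. We prove it with failure probability $4\delta$, which only affects constants. We may assume $\alpha T\ge\ln(2/\delta)$, as otherwise the bound is trivial.

The variables $U_t$ above have mean at most $3$. Applied to the new task, this gives $\E(R_\mu(\hat g_{\bZ})-R_\mu(\nu))_+\le11/\sqrt m$, where $\nu$ is the output of Step 2 for that task. We may therefore replace $\hat g_{\bZ}$ by $\nu$. Let
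\[
P_k=\E_{\mu\sim\eta'}\E_{\bZ\sim\mu^n}\big(R_\mu(\nu)-R^*_\mu(h)\big)_+,
\]
with $\nu$ computed from $\bZ_1,\dots,\bZ_{k-1},\bZ$. We must bound $P=|I|^{-1}\sum_{k\in I}P_k$.

Let $\chi_t$ be the indicator of $t\in S$. The triples $\omega_t=(\chi_t,\mu_t,\bZ_t)$ are iid. Let $\nu_1^k,\dots,\nu_k^k$ be the output of Step 2 on the first $k$ tasks, and define
\[
D_{t,k}=\chi_t\big(R_t(\nu_t^k)-R_t^*(h)\big)_+,\qquad D_k=D_{k,k},\qquad M_k=\frac1k\sum_{t\le k}D_{t,k}.
\]

\emph{Two martingales.} In forward time, $\E[D_k\mid\omega_1,\dots,\omega_{k-1}]=\alpha P_k$. For backward time, let $\cG_k$ be the $\sigma$-field of events in $(\omega_1,\dots,\omega_T)$ which are invariant under permutations of the first $k$ coordinates. Then $\cG_k\subseteq\cG_{k-1}$. Steps 1 and 2 commute with renumbering the tasks. Hence $D_k$ is $\cG_{k-1}$-measurable and $\E[D_k\mid\cG_k]=M_k$.

Apply the first inequality of Lemma \ref{lem:mart} forward and the second backward. With probability at least $1-2\delta$,
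\[
\alpha\sum_{k\in I}P_k\le4\sum_{k\in I}M_k+4\ln(1/\delta).
\]
Since $|I|\ge T/2$ and $k\ge T/2$ for $k\in I$, this gives
\begin{equation}\label{eq:two}
P\le\frac8{\alpha T}\Big(\max_{k\in I}kM_k+\ln(1/\delta)\Big).
\end{equation}

\emph{The tasks on which $h$ is better.} Let $S_k=\{t\le k:D_{t,k}>0\}\subseteq S$. If $S_k$ is empty then $M_k=0$. Otherwise
\[
kM_k=\sum_{t\in S_k}\big(R_t(\nu_t^k)-R_t^*(h)\big)\le|S_k|\big(\cE_{S_k}(\nu^k)-\cE^*_{S_k}\big).
\]
Condition on all $(\chi_t,\mu_t)$, and apply Theorem \ref{thm:agg} to the first $k$ tasks at level $\delta/T$, for every $k$. Its conclusion holds for all groups, so it holds for $S_k$.

Write $s=|S|$. The function $x\ln(eT/x)$ increases on $(0,T]$, so both $\ln\binom k{|S_k|}$ and $\ln T$ are at most $s\ln(eT/s)$. Using also the monotonicity of $\Gamma$, we get with probability at least $1-\delta$, for all $k$ with $S_k\neq\emptyset$,
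\[
kM_k\le\frac{20\,\Gamma(S)}n+c\,s\sqrt{\frac{\ln(eT/s)}n}+c\sqrt{\frac{s\ln(2/\delta)}n}.
\]
By Lemma \ref{lem:mart}, with probability at least $1-\delta$ we have $s\le2\alpha T+\ln(1/\delta)\le3\alpha T$. The last two terms are then at most $c\,\alpha T\sqrt{\ln(e/\alpha)/n}$. Substitution in \eqref{eq:two} yields
\[
P\le c\left(\frac{\Gamma(S)}{n\alpha T}+\sqrt{\frac{\ln(e/\alpha)}n}+\frac{\ln(2/\delta)}{\alpha T}\right).
\]
Theorem \ref{thm:chain} and $s\le3\alpha T$ complete the proof.
\end{proof}

\subsection{Proof of the Bound for the Deterministic Method}\label{sec:polyproof}

Each task tests proposed predictors on held-out data and reveals only whether it accepts them. The cost of this reuse is governed by the number of acceptances, as in Blum and Hardt (2015) and Dwork et al.\ (2015). Used once, that argument gives a cube-root rate. We repeat it on validation samples of doubling size and show that the excess risk contracts in each phase.

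\emph{The method.} Keep the first block for $\hat R_t$. From the other $n-m$ examples of each task take disjoint pieces of sizes $n_j=2^{j-1}$, $j=1,\dots,J$, with $J$ maximal. Then $n_J>n/6$ and $J\le2\sqrt n$. Let $\Lambda=2\ln(2nT/\delta)$ and $\varepsilon_j=\sqrt{\Lambda/n_j}$. Each task holds a predictor $g_t$ and a level $v_t$, initially $g_t=0$ and $v_t=1$.

In phase $j=1,\dots,J$, write $\varepsilon=\varepsilon_j$, let $V_t$ be the empirical risk on the $j$-th piece, and set counters $k_t=0$. A \emph{sweep} performs the following for $s=1,\dots,T$.
\begin{enumerate}
\item Solve \eqref{eq:trim} with $a_t=v_t-3\varepsilon\sqrt{k_t+1}$. Call the solution $(S',h')$.
\item Each $t\in S'$ tests whether $V_t(g_t(h'))+\varepsilon\sqrt{k_t+1}\le v_t-\varepsilon$. If so, it \emph{accepts}: it replaces $g_t$ by $g_t(h')$, lowers $v_t$ by $\varepsilon$, and raises $k_t$ by one.
\end{enumerate}
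The phase ends after the first sweep with no acceptance. The output is $(g_t)$ after phase $J$.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
\emph{Number of problems.} Levels stay nonnegative, and each acceptance lowers a level by at least $1/\sqrt n$. There are thus at most $T\sqrt n+J$ sweeps, and at most $M=3T^2\sqrt n$ problems are solved.

\emph{Accuracy of the tests.} Fix $t$ and $j$, and condition on all data except the $j$-th piece of task $t$. Up to the end of phase $j$, the run depends on this piece only through the answers of task $t$. A predictor tested by $t$ while $k_t=k$ is therefore determined by the index of the current problem and the indices of the $k$ problems at which $t$ accepted. It belongs to a list of at most $M^{k+1}$ predictors fixed by the conditioning.

By Hoeffding's inequality, all predictors $g$ tested by $t$ in this phase satisfy
\begin{equation}\label{eq:acc}
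|V_t(g)-R_t(g)|\le\varepsilon\sqrt{k_t+1},
\end{equation}
except with probability $2\sum_{k\ge0}(Me^{-2\Lambda})^{k+1}\le4Me^{-2\Lambda}$. Summing over $t$ and $j$ gives at most $24T^3n\,(\delta/(2nT))^4\le\delta/2$.

Assume from now on that \eqref{eq:acc} holds in every test. Then acceptance preserves the inequality $R_t(g_t)\le v_t$. A rejected predictor $g$ satisfies
\[
R_t(g)>v_t-\varepsilon-2\varepsilon\sqrt{k_t+1}\ge a_t.
\]

\emph{The last sweep of a phase.} Fix a group $S$ with optimal representation $h^*$, and put $\Delta_s=\max_{|S'|=s}\Delta(S')$. The offsets do not change during the last sweep. Let $(S',h')$ be its solution for size $s$. Every member of $S'$ rejects, so
\[
\sum_{t\in S}\big(a_t-\hat R_t^*(h^*)\big)\le\sum_{t\in S'}\big(a_t-\hat R^*_t(h')\big)\le\sum_{t\in S'}(R_t-\hat R_t)(g_t(h'))\le\Delta_s.
\]
Also $\sum_{t\in S}\hat R_t^*(h^*)\le s\cE_S^*+\Delta_s$. Hence
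\begin{equation}\label{eq:off}
\frac1s\sum_{t\in S}a_t\le\cE_S^*+\frac{2\Delta_s}s.
\end{equation}

\emph{Contraction.} Let $x_j$ be the value of $s^{-1}\sum_{t\in S}v_t-\cE_S^*-2\Delta_s/s$ after phase $j$, so that $x_0\le1$. In phase $j$ the level $v_t$ falls by exactly $\varepsilon_jk_t$. Since $3\sqrt{k+1}\le k/5+12$, inequality \eqref{eq:off} gives
\[
x_j\le\frac{x_{j-1}-x_j}5+12\varepsilon_j,\qquad\text{that is,}\qquad x_j\le\frac{x_{j-1}}6+10\varepsilon_j.
\]
Now $\varepsilon_j=2^{(J-j)/2}\varepsilon_J$ and $6^{-J}\le\varepsilon_J$. Therefore
\[
x_J\le6^{-J}+\frac{10\varepsilon_J}{1-\sqrt2/6}\le15\varepsilon_J.
\]
As $R_t(g_t)\le v_t$, we conclude that for all groups
\[
\cE_S(g)-\cE_S^*\le\frac{2\Delta_s}s+15\sqrt{\frac{6\Lambda}n}.
\]
Finally apply Theorem \ref{thm:unif} to every group $S'$ at level $\delta\pi_{S'}/2$. Use $b_{S'}\le\ln2+2|S'|\ln T$ and Theorem \ref{thm:chain}.
\end{proof}

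\section{Conclusion}\label{sec:end}

The benefit of a shared representation does not depend on all tasks sharing it, or on knowing which ones do. Every group can be given its own MTRL guarantee at an additional cost of order $\sqrt{\ln(eT/s)/n}$, and for subspace learning the resulting rate is optimal. Three questions remain open.
\begin{itemize}
\item \emph{Computation.} We do not know whether polynomially many trimmed problems suffice for the full bound of Theorem \ref{thm:mtl}.
\item \emph{Uniformity in LTL.} The method of Theorem \ref{thm:ltl} serves all components, but the exceptional event depends on the component. It would be interesting to remove this dependence.
\item \emph{Fast rates.} For smooth losses one may hope to extend the optimistic bounds of Watkins et al.\ (2023) to all groups.
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
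\item I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\item M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024.
\item P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3, 2002.
\item J. Baxter. A model of inductive bias learning. \emph{JAIR}, 12, 2000.
\item A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\item A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\item S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\item Y. Duan and K. Wang. Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 51, 2023.
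\item C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\item P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\item S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50, 2022.
\item S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\item W. Koolen, D. Adamskiy and M. Warmuth. Putting Bayes to sleep. \emph{NIPS}, 2012.
\item M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\item A. Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 650, 2016.
\item A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.
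\item A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 17, 2016. arXiv:1505.06279.
\item G. Pisier. Grothendieck's theorem, past and present. \emph{Bulletin of the AMS}, 49, 2012.
\item G. Rothblum and G. Yona. Multi-group agnostic PAC learnability. \emph{ICML}, 2021.
\item Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. arXiv:2303.17765, 2023.
\item C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}, 2022.
\item N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. \emph{NeurIPS}, 2020.
\item A. Watkins, E. Ullah, T. Nguyen-Tang and R. Arora. Optimistic rates for multi-task representation learning. \emph{NeurIPS}, 2023.
\end{list}}

\end{document}
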